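# Which Norm and Pointwise Constraints on an Interval Have Exact Semidefinite Formulations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devolder, Glineur and Nesterov approximate linear problems in $L^q([-1,1])$ by polynomials of degree at most $n$. They obtain conic formulations for $q=2,\infty$, and leave open the other exponents and the treatment of pointwise constraints. We prove two classifications.

For $n\ge2$, the $L^q$ ball of these polynomials has an exact semidefinite representation if and only if $q$ is an integer or $\infty$. For integer $q$, size $O(q^4n^3)$ suffices.

For a bounded system of pointwise constraints $Cf(t)\le d$, the set of moments of $f$ up to degree $n$ is always representable when $n\le2$. When $n\ge3$, it is representable for every $d$ if and only if the constraints are separate bounds on the coordinates in some basis. In particular, sharing an interval among three activities with cubic payoffs has no exact semidefinite formulation valid for all data.

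## Introduction: from one decision to a continuum of decisions

Compare the following two problems, where $K\subset\mathbb R^m$ is a polytope.

$$
\begin{array}{lcl}
\inf\ \gamma^Tx &\qquad& \inf\ \int_{-1}^1\gamma(t)^Tf(t)\,dt\\[2pt]
a_i^Tx=b_i,\ \ i=1,\dots,L && \int_{-1}^1a_i(t)^Tf(t)\,dt=b_i,\ \ i=1,\dots,L\\[2pt]
x\in K && f(t)\in K\ \text{ almost everywhere}
\end{array}
$$

The first is a linear program. We call the second $(F^K)$. When $K$ is a simplex, it shares a resource among several uses at each instant. Taking $f$ scalar and replacing the last line by $\|f\|_q\le M$ gives the problem $(F^q)$ of [DGN].

**Motivations.** The method of [DGN] restricts $f$ to polynomials. Two questions determine its scope:

- When is the restricted problem a structured convex problem?
- When is approximation necessary, because the infinite problem has no finite semidefinite formulation?

**Outline.** Part 1 states the results. Part 2 treats the norm constraint, Part 3 treats pointwise constraints, and Part 4 concludes.

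## 1. Problem description

A set is **representable with size $N$** if it is an affine image of an affine section of the cone of positive semidefinite $N\times N$ matrices. Representable sets are semialgebraic. They are stable under affine images and preimages, finite products and intersections, and polarity [S2, §1].

Integrals in $t$ are over $[-1,1]$ unless stated otherwise. We write $\pi^n$ for the polynomials of degree at most $n$, and $q'$ for the exponent conjugate to $q$.

### The two sets to be represented

The polynomial approximation $(P_n^q)$ of $(F^q)$ is a linear problem over a multiple of the ball
$$B_n^q=\{p\in\pi^n:\|p\|_q\le1\}.$$
If $\gamma$ and the $a_i$ have entries in $\pi^n$, then $(F^K)$ is a linear problem over the compact convex set
$$M_n(K)=\Big\{\Big(\int t^jf(t)\,dt\Big)_{0\le j\le n}:\ f:[-1,1]\to K\text{ measurable}\Big\}.$$
By an exact semidefinite formulation we mean a representation of the relevant set, which serves for all data $(\gamma,a_i,b_i)$ at once. We write $Z_n=M_n([0,1])$ and $\Delta_k=\{x\in\mathbb R^k_+:\sum x_i=1\}$.

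### We know

- $B_n^2$ and $B_n^\infty$ are representable [DGN]. Even exponents follow by Gaussian quadrature.
- The representation theorems of Helton–Nie [HN] and Scheiderer [S3] for positively curved bodies need a smooth boundary. This fails for odd $q$: near $s=0$, $\int|t^2-s|^q\,dt$ is a polynomial in $s$ plus a positive multiple of $s_+^{q+1/2}$.
- $Z_n$ is the body of the Markov moment problem. Its classical description is nonlinear in the moments [KN]. The related $L^1$ problems have been treated by moment relaxations [FL].
- Up to coordinates, $M_n(K)$ is the reachable set of $m$ chains of integrators with input in $K$. For boxes, Haddad and Halder [HH] proved semialgebraicity and asked about representability.
- Some convex semialgebraic sets are not representable [S1, Fa, BKT]. The examples in those papers come from nonnegative polynomials in several variables.

### Results obtained

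**Theorem 1.** *Let $n\ge2$ and $1\le q\le\infty$. The ball $B_n^q$ is representable if and only if $q$ is an integer or $q=\infty$. For integer $q$, it is representable with size $O(q^4n^3)$.*

Recall that a zonotope with $k$ generators is an affine image of $[0,1]^k$.

**Theorem 2.** *Let $K$ be a polytope and $n\ge1$.*

*(a) If $K$ is a zonotope with $k$ generators, $M_n(K)$ is representable with size $O(kn^3)$.*

*(b) If $n\le2$, $M_n(K)$ is representable.*

*(c) If $n\ge3$ and some two-dimensional face of $K$ is a triangle, or a quadrilateral other than a parallelogram, then $M_n(K)$ is not representable.*

The obstruction (c) is the main result, and it gives the following classifications.

**Theorem 3.** *Let $n\ge3$.*

*(i) Let $C$ be a matrix with $m$ columns and no zero row, such that $Cx\le0$ only for $x=0$. Then $M_n(\{x:Cx\le d\})$ is representable for every $d$ if and only if the rows of $C$ lie on $m$ lines through the origin.*

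*(ii) Suppose that every two-dimensional face of the polytope $K$ has at most four sides, as holds for simplices and all 0/1 polytopes. Then $M_n(K)$ is representable if and only if $K$ is a zonotope.*

*(iii) For $m\ge3$, the ball $\{p\in(\pi^n)^m:\ \|\max_i|p_i|\,\|_q\le1\}$ is representable if and only if $q=\infty$.*

### Tool: factorization of slacks

The first lemma is the easy half of the theorem of Gouveia, Parrilo and Thomas [GPT].

**Lemma 1.** *Let $S=\operatorname{conv}\{z_\beta\}=\{z:\ell_\alpha(z)\ge0\ \forall\alpha\}$, with each $\ell_\alpha$ affine. Suppose that $\ell_\alpha(z_\beta)=\langle A_\alpha,B_\beta\rangle$ with $A_\alpha,B_\beta\succeq0$ of order $N$. Then $S$ is representable with size $N$.*

*Proof.* Let $\mathcal L$ be the affine hull of the pairs $(z_\beta,B_\beta)$. The set $\{z:\exists B\succeq0,\ (z,B)\in\mathcal L\}$ is convex and contains every $z_\beta$. It lies in $S$, because $\ell_\alpha(z)=\langle A_\alpha,B\rangle$ holds on $\mathcal L$. Our sets $S$ contain no line, so these identities also determine $z$ as an affine function of $B$. ∎

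We use this lemma only for sets containing no line, and call such an identity a *factorization of order $N$*.

The second lemma is due to Scheiderer [S1, Theorem 3.4]. The formulation below is Fawzi's [Fa]; see also [S2, 2.2 and 2.11].

**Lemma 2.** *If $S$ is representable, there is a finite-dimensional space $U$ of semialgebraic functions on $S$ such that every affine function nonnegative on $S$ is a sum of squares of elements of $U$.*

## 2. Resolving the polynomial approximation

**Aim:** prove Theorem 1.

**How:** for odd $q$, factorize the gap between $\int|r|^q$ and its tangent at $p$. This gap is a sum of terms of the following kind.

**Lemma 3.** *Let $g$ be a real form of degree $l\ge0$ in two variables, and let $n\ge1$. For $p,r\in\pi^n$ and a finite union of intervals $E\subset[-1,1]$, put*
$$k(p;r,E)=\int\big(1_{\{p>0\}}-1_E\big)\,p\;g(p,r)^2\,dt.$$
*Then $k$ has a factorization $\langle A(p),B(r,E)\rangle$ of order $O((l+1)^4n^3)$.*

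**Sketch of the proof.** Step 1 writes $k$ as a sum of squares. It uses the exponential transform of Markov, Akhiezer and Krein [KN], and an averaging in the spirit of the Birman–Solomyak formula [BS]. Step 2 separates the variables in these squares.

### Step 1: a sum of squares

Ignoring finitely many points, write $E=\bigcup[a_i,b_i]$ with $a_1<b_1<a_2<\cdots$. Set
$$G_E(z)=\prod_i\frac{z-b_i}{z-a_i}=\exp\Big(-\int_E\frac{dt}{z-t}\Big).$$
On the real line, $G_E$ is negative inside $E$ and positive outside. By interlacing, its residues are negative and those of $1/G_E$ are positive.

Let $E'$ be the complement of $E$ in $[-1,1]$, and define
$$G_E^1=G_E,\qquad G_E^2=\frac{1+z}{1-z}\,G_E=-\frac1{G_{E'}}.$$
For $j=1,2$ (an index, not a power) we then have
$$G_E^j=\pm1-C_E^j,\qquad C_E^j(z)=\int\frac{d\mu_E^j(t)}{z-t}.\tag{1}$$
Here $\mu_E^j\ge0$ has finite support, and the sign depends only on $j$.

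Let $\operatorname{Res}$ denote the coefficient of $z^{-1}$ in an expansion at infinity. Let $G=\pm1-\int d\mu(t)/(z-t)$, let $P$ be a polynomial, and write $P/G=w+\rho$ with $w$ a polynomial and $\rho=O(1/z)$. Since $P^2/G=2Pw-Gw^2+G\rho^2$, we obtain
$$\operatorname{Res}\,(P^2/G)=\int w^2\,d\mu.\tag{2}$$

Let $F$ be the closure of $\{t\in[-1,1]:p(t)>0\}$, and put
$$h=p\,g(p,r)^2,\qquad G_\theta^j=\theta G_E^j+(1-\theta)G_F^j,\qquad G_\theta=G_\theta^1.$$
Since $\int_Eh=-\operatorname{Res}(h\log G_E)$,
$$k=\operatorname{Res}\big(h\,(\log G_E-\log G_F)\big)=\int_0^1\operatorname{Res}\Big(h\,\frac{G_E-G_F}{G_\theta}\Big)d\theta .$$

The integrand is a polynomial in $\theta$, of degree bounded in terms of $l$ and $n$. A fixed Gauss rule, with nodes $\theta\in(0,1)$ and weights $\omega_\theta>0$, is therefore exact. Using $G_E-G_F=(G_\theta-G_F)/\theta$ and $\operatorname{Res}h=0$, we get
$$k=\sum_\theta\frac{\omega_\theta}{\theta}\operatorname{Res}\frac{-pG_F\;g(p,r)^2}{G_\theta}.\tag{3}$$

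The poles of $G_F$ are simple, and each is either $-1$ or a zero of $p$. Hence $-(1+z)pG_F$ is a polynomial of degree at most $n+1$. It is nonnegative on $[-1,1]$, because $p$ and $G_F$ have opposite signs there. The Markov–Lukács theorem gives $g_1,g_2\in\pi^n$, depending only on $p$, such that
$$-(1+z)pG_F=(1+z)g_1^2+(1-z)g_2^2.$$
Thus $-pG_F/G_\theta=g_1^2/G_\theta^1+g_2^2/G_\theta^2$.

Let $w_{j,\theta}$ be the polynomial part of $g_j\,g(p,r)/G_\theta^j$. By (2) and (3),
$$k=\sum_{j,\theta}\omega_\theta\Big(\int w_{j,\theta}^2\,d\mu_E^j+\frac{1-\theta}{\theta}\int w_{j,\theta}^2\,d\mu_F^j\Big).\tag{4}$$

### Step 2: separation of the variables

Fix $j$ and put $\delta=(l+1)n$, a bound on the degree of $g_j\,g(p,r)$. By (1) and the geometric series, $1/G_\theta^j$ agrees up to $O(z^{-\delta-1})$ with a polynomial of degree at most $\delta$ in $C_E^j$. Its coefficients are series that are bounded at infinity and depend only on $(p,\theta)$.

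Let $\psi=\psi(r,E)$ list the coefficients of $z^e$ in $r^a(C_E^j)^b$, for $|e|\le\delta$, $0\le a\le l$ and $0\le b\le\delta$. Its length is $N_0=(2\delta+1)(l+1)(\delta+1)$. Each coefficient of $w_{j,\theta}$ is linear in $\psi$, so
$$w_{j,\theta}(t)=X(t)^TW\psi,\qquad X(t)=(1,t,\dots,t^\delta)^T,$$
for a matrix $W$ depending only on $(p,\theta)$.

Put $H_E=\int XX^Td\mu_E^j\succeq0$, and define $H_F$ likewise. Then
$$\int w_{j,\theta}^2\,d\mu_E^j=\big\langle\operatorname{vec}W\,(\operatorname{vec}W)^T,\ \psi\psi^T\otimes H_E\big\rangle,\qquad
\int w_{j,\theta}^2\,d\mu_F^j=\big\langle W^TH_FW,\ \psi\psi^T\big\rangle.$$
All four factors are positive semidefinite. The left factors depend only on $(p,\theta)$, and the right factors only on $(r,E)$. The sum over $\theta$ in (4) is absorbed into the left factors. This gives a factorization of order $2(\delta+2)N_0$ and proves Lemma 3. ∎

### Case $q$ odd

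Let $\Phi(r)=\int|r|^q$, $u=1_{\{r>0\}}$ and $v=1_{\{p>0\}}$. Consider
$$D=(2u-1)r^q-q(2v-1)p^{q-1}r+(q-1)(2v-1)p^q.$$
Its integral is $\Phi(r)$ minus an affine function of $r$ determined by $p$. It vanishes for $r=p$. Rearranging gives
$$D=(u+v-1)\big[r^q-qp^{q-1}r+(q-1)p^q\big]+(u-v)\big[r^q+qp^{q-1}r-(q-1)p^q\big].$$

The first bracket equals $(r-p)^2\sum_{i=0}^{q-2}(i+1)p^ir^{q-2-i}$. Since $q$ is odd, each monomial in this sum is $r$ times a square or $p$ times a square. Hence
$$D=\big(u-(1-v)\big)r\,\sigma_1+\big(v-(1-u)\big)p\,\sigma_2+(u-v)\,r\,\sigma_3+(v-u)\,p\,\sigma_4,\tag{5}$$
where the $\sigma_i$ are nonnegative forms of degree $q-1$ in $(p,r)$. In particular, $\sigma_3=r^{q-1}+qp^{q-1}$ and $\sigma_4=(q-1)p^{q-1}$.

A nonnegative binary form is a sum of two squares. So Lemma 3 applies to all four terms of (5), with $p$ and $r$ exchanged in the first and third. Thus $\int D$ is nonnegative and has a factorization of order $O(q^4n^3)$.

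It follows that these affine functions of $r$ describe the epigraph of $\Phi$. The slack at the point $(r,\Phi(r)+\tau)$, $\tau\ge0$, is $\tau+\int D$. Lemma 1 represents the epigraph, and $B_n^q$ is its section at height $1$.

### Case $q$ even or infinite

For even $q$, Gauss–Legendre quadrature gives $\|p\|_q^q=\sum_i\omega_i\,p(t_i)^q$ with $qn/2+1$ nodes and positive weights. Each constraint $x^q\le y$ has a representation of size $O(q)$ [BN, Lecture 3].

For $q=\infty$, apply the Markov–Lukács theorem to $1\pm p$, as in [DGN].

### Case $q$ not an integer

We show that the norm is not a semialgebraic function on $\pi^2$. Suppose that it is.

*Irrational $q$.* For $s\ge0$,
$$\|1+t+s\|_q^q=\frac{(2+s)^{q+1}-s^{q+1}}{q+1}.$$
Hence $\|1+t+s\|_q=a(s)-(c+o(1))s^{q+1}$ as $s\downarrow0$, with $a$ analytic at $0$ and $c>0$. Subtracting a Taylor polynomial of $a$ leaves a semialgebraic function with irrational leading exponent. This contradicts Puiseux's theorem.

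*Rational $q$.* The function $\|1+x^2t^2\|_q^q=\frac2x\int_0^x(1+t^2)^q\,dt$ is semialgebraic for $x>0$. Therefore $R(x)=(1+x^2)^{-q}\int_0^x(1+t^2)^q\,dt$ is algebraic. It solves
$$(1+x^2)R'+2qxR=1+x^2.\tag{6}$$
Its conjugates over $\mathbb C(x)$ also solve (6). Their average is a rational solution, which we again call $R$.

By (6), $R$ has no finite pole other than $\pm i$. If its order at $\pm i$ were $e\le0$, the left side would have order exactly $e$ there, since $e+q\ne0$. But the right side vanishes at $\pm i$. So $R$ is a nonzero polynomial divisible by $1+x^2$. The left side of (6) then has degree $\deg R+1\ge3$, a contradiction. Theorem 1 is proved. ∎

**Consequence for $(F^q)$.** For $1<q\le\infty$, the moments up to degree $n$ of the unit ball of $L^q$ form the polar of $B_n^{q'}$. So, for data in $\pi^n$ with $n\ge2$, the infinite problem itself has an exact formulation precisely when $q\in\{\infty,2,\frac32,\frac43,\dots\}$.

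## 3. Resolving pointwise constraints

**Aim:** prove Theorems 2 and 3.

**How:** reduce the positive cases to $Z_n$. For the negative case, magnify an instant at which two switches collide.

We use two elementary facts about a polytope $K$.

- **Images.** If $T$ is affine, $M_n(TK)$ is an affine image of $M_n(K)$. Indeed, $T:K\to TK$ has a measurable right inverse.
- **Faces.** If $K'$ is a face of $K$, then $M_n(K')$ is an affine section of $M_n(K)$. Indeed, if $\ell\ge0$ on $K$ defines $K'$, then $\int\ell(f)=0$ forces $f(t)\in K'$ almost everywhere.

### Case of zonotopes

The set $Z_n$ is described by the inequalities $\langle p,y\rangle\le\int p_+$ for $p\in\pi^n$. For $p\ne0$, equality forces $f=1_{\{p>0\}}$. So every boundary point of $Z_n$ is the moment vector of a finite union of intervals $E$, and $Z_n$ is the convex hull of such vectors.

The slack at such a vector is $\int(1_{\{p>0\}}-1_E)p$. Lemma 3 with $l=0$ and Lemma 1 represent $Z_n$ with size $O(n^3)$. Since $M_n([0,1]^k)=(Z_n)^k$, Theorem 2(a) follows by taking images. ∎

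### Case $n\le2$

By images and projection, it suffices to treat $M_2(\Delta_k)$. Let $\bar y$ be the moment vector of the constant $1$. We claim that
$$M_2(\Delta_k)=\Big\{(y_1,\dots,y_k):\ \sum_iy_i=\bar y,\quad\sum_{i\in I}y_i\in Z_2\ \text{ for all }I\subset\{1,\dots,k\}\Big\}.\tag{7}$$
The right side is representable by (a). In degree one, the analogous conditions are Queyranne's scheduling inequalities [Q].

The inclusion $\subset$ is clear. For the converse, take $(y_i)$ in the right side and $p_1,\dots,p_k\in\pi^2$, and put $\phi=\max_ip_i$. We must show that $\sum\langle p_i,y_i\rangle\le\int\phi$.

Identify quadratics with affine functions on the convex hull $\Omega$ of the arc $\{(t,t^2):|t|\le1\}$. Choose $-1=\tau_0<\dots<\tau_J=1$, with $J\ge2$, so that $\phi$ equals a single $p_i$ on each subinterval. Then $\Omega$ is the union of the polygon $\Pi$ with vertices $(\tau_j,\tau_j^2)$ and of $J$ caps, the convex hulls of the subarcs.

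Define $\hat\phi$ on each cap as the corresponding $p_i$, and on $\Pi$ as the convex envelope of the vertex values $\phi(\tau_j)$. This function is continuous, equals $\phi$ on the arc, and is at least every $p_i$ on $\Omega$. It is affine on the caps and on the triangles of a triangulation of $\Pi$ by diagonals. These cells are separated by noncrossing chords of $\Omega$.

Fix one triangle, with affine piece $h_0$. For each chord $c$, let $h_c$ be the change in the affine piece when $c$ is crossed away from this triangle. It vanishes on $c$, is nonnegative beyond $c$, and is nonpositive before $c$. For a diagonal, this follows from convexity on $\Pi$. For the base of a cap, it follows from $p_i\le\hat\phi$ on $\Pi$. Consequently
$$\hat\phi=h_0+\sum_c(h_c)_+\quad\text{on }\Omega.$$

Since $\hat\phi\ge p_i$ on the compact convex set $\Omega$, the minimax theorem gives $\lambda_{ic}\in[0,1]$ with $p_i\le h_0+\sum_c\lambda_{ic}h_c$ on $\Omega$. Each $y_i$ is the moment vector of a nonnegative function. Also $\sum_i\lambda_{ic}y_i\in Z_2$, being a convex combination of the sums in (7). Hence
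$$\sum_i\langle p_i,y_i\rangle\le\int h_0+\sum_c\Big\langle h_c,\sum_i\lambda_{ic}y_i\Big\rangle\le\int h_0+\sum_c\int(h_c)_+=\int\phi.$$
This proves (7) and Theorem 2(b). ∎

### Case $n\ge3$: the obstruction

**Sketch of the proof.** Suppose that $M_n(K)$ is representable.

- Step 1 finds all translates and dilates of one quartic $Q$ among its slacks.
- Step 2 deduces that $Q$ is a sum of squares of polynomials in $x$ and a root of $y$.
- Step 3 shows that it is not.

Rescaling a uniform sum of squares is Scheiderer's idea [S1], and fractional powers appear in [BKT]. Here we rescale at a generic *boundary* point of the set of switching times, so fractional powers arise in one variable only.

By faces and projection, we may assume that $n=3$ and that $K$ is itself the triangle or quadrilateral. We may also choose affine coordinates such that, for some $c\in(0,1]$,
$$\{0,e_1,e_2\}\subset K\subset\{x\ge0:\ x_2\le1,\ x_1+cx_2\le1\}.\tag{8}$$

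For a triangle, take $c=1$. For a quadrilateral, choose three vertices spanning a triangle of largest area. Send the middle one to $0$ and its neighbours to $e_1,e_2$. By maximality, the fourth vertex $(d_1,d_2)$ lies in $(0,1]^2$. It is not $(1,1)$, so after exchanging coordinates $d_1<1$. Take $c=1-d_1$.

#### Step 1: a family of slacks

For $a\in(-1,1)$ and $\varepsilon>0$, write $\xi=t-a$ and consider the payoffs
$$\gamma_1=4\xi^3,\qquad\gamma_2=c\,(3\varepsilon\xi^2-2\varepsilon^2\xi).$$
For $\xi\le0$ we have $\gamma_1\le0\le\gamma_2$, so $e_2$ maximizes $\gamma^Tx$ on $K$. For $\xi\ge0$ we have $\gamma_1\ge0$ and
$$c\gamma_1-\gamma_2=c\,\xi\,(4\xi^2-3\varepsilon\xi+2\varepsilon^2)\ge0,$$
so $e_1$ is a maximizer, by (8). Hence
$$\int_{-1}^a\gamma_2+\int_a^1\gamma_1-\int\gamma^Tf$$
is a nonnegative affine function on $M_3(K)$.

Let $\mathcal T=\{(s,y):-1<s<s+y<1\}$. For $(s,y)\in\mathcal T$, take $f=e_2$ before $s$, $f=0$ on $[s,s+y]$, and $f=e_1$ afterwards. The moments of $f$ are polynomials in $(s,y)$, and the slack is
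$$Q_{a,\varepsilon}(s,y)=(s+y-a)^4-c\varepsilon(s-a)^3+c\varepsilon^2(s-a)^2.$$
Thus
$$Q_{a,\varepsilon}(a+\varepsilon x,\varepsilon y)=\varepsilon^4Q(x,y),\qquad Q(x,y)=(x+y)^4-cx^3+cx^2.\tag{9}$$

By Lemma 2, there is a finite-dimensional space $U$ of semialgebraic functions on $\mathcal T$, independent of $a$ and $\varepsilon$, such that every $Q_{a,\varepsilon}$ is a sum of squares from $U$. The functions being squared are bounded, so we replace $U$ by its subspace of bounded functions.

#### Step 2: magnification at a generic instant

We need Puiseux's theorem with a parameter (see [P]):

*For a bounded semialgebraic function $g$ on $\mathcal T$, there is an integer $\nu\ge1$ such that, for all but finitely many $a\in(-1,1)$, $g$ is a convergent power series in $s-a$ and $y^{1/\nu}$ near $(a,0)$.*

Here is the argument. The function satisfies a squarefree polynomial equation $P(s,y,g)=0$, and it is continuous off an algebraic curve. Enlarge this curve by the zeros of the leading coefficient and of the discriminant of $P$ in its last variable. For all but finitely many $a$, the curve meets a small complex bidisc about $(a,0)$ only in $\{y=0\}$.

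The roots of $P$ then form an unramified cover of a disc times a punctured disc. So they are holomorphic in $(s,y^{1/\nu})$ for $\nu=(\deg P)!$, with at most a pole along $y=0$. On the real part with $y>0$, the function $g$ is one of these roots, and boundedness excludes the pole.

Now fix $a$ and $\nu$ that work for a basis of $U$, and restrict $U$ to a neighbourhood of $(a,0)$ in $\mathcal T$ where the expansions hold. Give $(s-a)^iy^{j/\nu}$ the degree $i+j/\nu$. Choose a basis $g_1,\dots,g_N$ of the restricted space adapted to the filtration by order of vanishing. Its lowest-degree parts $\hat g_i$, of degrees $d_i$, are linearly independent. For every $x\in\mathbb R$ and $y>0$,
$$g_i^\varepsilon(x,y):=\varepsilon^{-d_i}g_i(a+\varepsilon x,\varepsilon y)\longrightarrow\hat g_i(x,y)\qquad(\varepsilon\to0).$$

By (9), there are matrices $\Gamma_\varepsilon\succeq0$ with $Q=(g^\varepsilon)^T\Gamma_\varepsilon\,g^\varepsilon$ on the rescaled neighbourhoods. These neighbourhoods exhaust the half-plane $y>0$.

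Choose $N$ points at which the vectors $\hat g=(\hat g_i)_i$ are linearly independent. Evaluating the identity at these points shows that $\Gamma_\varepsilon$ stays bounded as $\varepsilon\to0$. Along a subsequence, $\Gamma_\varepsilon\to\Gamma\succeq0$. Hence
$$Q(x,y)=|V(x,y)|^2\qquad(x\in\mathbb R,\ y>0),\tag{10}$$
where $V=\Gamma^{1/2}\hat g$ is a vector of polynomials in $x$ and $y^{1/\nu}$.

#### Step 3: the contradiction

Expanding $Q$ gives
$$Q=x^4+(4y-c)x^3+(6y^2+c)x^2+4y^3x+y^4.$$
By (10), $V=V_0(y)+xV_1(y)+x^2V_2(y)$, with $|V_2|^2=1$ and $|V_0|^2=y^4$.

Neither the highest nor the lowest powers of $y$ can cancel in a sum of squares. Therefore $V_2=e$ and $V_0=y^2e'$ for *constant* unit vectors $e,e'$. Put $\kappa=\langle e,e'\rangle$. The three remaining coefficients give
$$\langle e,V_1\rangle=2y-\tfrac c2,\qquad\langle e',V_1\rangle=2y,\qquad|V_1|^2=(6-2\kappa)y^2+c.\tag{11}$$
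The Cauchy–Schwarz inequality for $e+e'$ and $V_1$ yields
$$\big(4y-\tfrac c2\big)^2\le(2+2\kappa)\big((6-2\kappa)y^2+c\big).$$
Letting $y\to\infty$, we find $16\le16-4(1-\kappa)^2$. So $\kappa=1$ and $e=e'$. The first two equations of (11) now give $c=0$, a contradiction. Theorem 2(c) is proved. ∎

The proof uses only four moments of $f_1$ and three of $f_2$. So this seven-dimensional projection of $M_3(K)$ already fails to be representable.

### Final classification: proof of Theorem 3

**(i)** The rows of $C$ span $\mathbb R^m$. If they lie on $m$ lines, every nonempty $K_d=\{x:Cx\le d\}$ is a box in suitable coordinates, and Theorem 2(a) applies.

Suppose that they occupy more than $m$ lines. Call a minimal linearly dependent set of rows a *circuit*, and call it *positive* if its linear relation can be taken with positive coefficients. We claim that some positive circuit has at least three rows.

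By Stiemke's theorem, the hypothesis on $C$ gives a relation among all the rows with strictly positive coefficients. Decomposing it into extreme rays of $\{\lambda\ge0:\lambda^TC=0\}$ shows that every row belongs to a positive circuit.

If all positive circuits had two rows, every row would have a negative multiple among the rows. Rows on $m+1$ distinct lines contain a circuit of size at least three. Replacing some of its rows by their negative multiples would make it positive, a contradiction.

So let $c_1,\dots,c_k$ be a positive circuit with $k\ge3$, and rescale these rows so that $\sum c_i=0$. The affine map
$$Tx=\tfrac1k\,(1-c_i^Tx)_{1\le i\le k}$$
sends $\mathbb R^m$ onto the affine hull of $\Delta_k$. Take $d_i=1$ on the circuit. Take the other $d_i$ so large that $K_d$ contains a preimage of each vertex of $\Delta_k$. Then $TK_d=\Delta_k$, which has a triangular face. By Theorem 2(c) and images, $M_n(K_d)$ is not representable.

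**(ii)** A polytope whose two-dimensional faces are all centrally symmetric is a zonotope [Z, §7.3]. So either Theorem 2(a) or Theorem 2(c) applies. A plane contains at most four points of $\{0,1\}^m$, which covers 0/1 polytopes.

**(iii)** For $q=\infty$, the ball is $(B_n^\infty)^m$. For $q<\infty$, its polar is the set of moments of the functions $f$ with $\|\sum_i|f_i|\,\|_{q'}\le1$, where $q'>1$.

Intersect this polar with the hyperplane $\sum_i\int f_i=2^{1/q}$. By the equality case of Hölder's inequality, this selects exactly the functions with $f\ge0$ and $\sum_if_i=2^{-1/q'}$ almost everywhere. The section is thus a multiple of $M_n(\Delta_m)$, which is not representable. ∎

## 4. Conclusion: when the infinite is finite

**Results obtained**

- The polynomial problems $(P_n^q)$ have exact semidefinite formulations of polynomial size for every integer $q$. For $n\ge2$, no other finite exponent admits one.
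- Sharing an interval among $k$ activities, with payoffs of degree at most $n$, has an exact formulation if and only if $k\le2$ or $n\le2$.
- Restricting $f$ to polynomials in $(F^K)$ always gives a semidefinite program, by the Markov–Lukács theorem. In the situation of Theorem 2(c), neither this scheme nor any other hierarchy of representable approximations of $M_n(K)$ is exact for all data at a fixed level.

**Further research**

- Theorem 2 does not decide every individual polytope. The regular pentagon with $n\ge3$ remains open.
- Our bounds concern matrix size. We have not bounded the cost of computing the affine space in Lemma 1, and smaller explicit formulations would be useful.
- For scalar $f$ and an integer $q'\ge2$, we do not know whether the combined constraints $f\ge0$ and $\|f\|_q\le M$ admit an exact formulation in every degree.
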